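\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{The Optimal Error-Correction Radius of Dense Associative Memories with Trained Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dense associative memory with exponential interactions is an attention layer whose keys and values both equal the stored patterns. For $P=e^{\alpha N}$ random spherical patterns and interaction strength $\lambda$, Lucibello and M\'ezard found the load $\alpha_1(\lambda)$ at which this Hebbian prescription fails. We determine how much learning can add when the keys remain the patterns and the values are arbitrary. For all $\alpha$ and $\lambda$, we prove a large-$N$ formula for the largest angle within which some choice of values makes one update turn every cue on the sphere closer to its pattern. The impossibility half holds for all value matrices at once, with no condition on norms, margins or the existence of an energy. The optimal radius stays positive up to an explicit load $\alpha_G$, and $\alpha_G/\alpha_1$ diverges as $\lambda\to0$. Between these two loads, the optimum is attained by a common rescaling and an exponentially small reweighting of the patterns. The iterated update then retrieves all of them, in exponential time.
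\end{abstract}

\maketitle

\section{Introduction}

The theory of Hopfield's memory \cite{Hopfield} has two classical thresholds. Hebbian couplings store about $0.14N$ random patterns on $N$ neurons \cite{AGS}, and the best possible couplings store $2N$ \cite{Cover,Gardner}. The first number describes a learning rule, while the second describes the architecture. Dense Associative Memories (DAMs) use steeper interactions and can hold exponentially many patterns \cite{Krotov,Demircigil,Ramsauer}. For the continuous DAM of Ref.~\cite{Ramsauer}, Lucibello and M\'ezard \cite{LM} computed the analogue of the Hebbian threshold, and left worst-case initial conditions as an open direction. Here we solve a Gardner-type problem for this network, with worst-case initial conditions.

Take $P=\lceil e^{\alpha N}\rceil$ independent patterns $\xi^\mu$, uniform on the sphere $\lVert\xi\rVert^2=N$. Given values $V=(v^1,\dots,v^P)$ in $\R^N$, the state is updated by
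\begin{equation}
T_V(x)=\sum_\mu a^\mu(x)\,v^\mu,\qquad
a^\mu(x)=\frac{e^{\lambda x\cdot\xi^\mu}}{\sum_\nu e^{\lambda x\cdot\xi^\nu}}.
\label{eq:update}
\end{equation}
The model of Refs.~\cite{Ramsauer,LM} is the choice $v^\mu=\xi^\mu$, which we call Hebbian. Its capacity, for one pattern and for all patterns alike, is \cite{LM}
\begin{equation}
\alpha_1(\lambda)=\min_{|s|<1}\Big[\lambda(1-s)-\tfrac12\log(1-s^2)\Big].
\label{eq:a1}
\end{equation}
The minimizer is $m(\lambda)=2\lambda/(1+\sqrt{1+4\lambda^2})$.

We keep $\lambda$ and the keys fixed, and let $V$ depend on the patterns in any way. Making the patterns fixed points is then no constraint: the matrix $(e^{\lambda\xi^\mu\cdot\xi^\nu})$ is positive definite, so this can be done at every load. What matters is whether errors get corrected. A \emph{cue} is a point of the sphere $\lVert x\rVert^2=N$. We say that $V$ \emph{corrects errors up to the angle} $\theta$ if $T_V(x)\neq0$ and
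\begin{equation}
\angle(T_V(x),\xi^\mu)<\angle(x,\xi^\mu)
\label{eq:correct}
\end{equation}
for every $\mu$ and every cue with $1/N\le\angle(x,\xi^\mu)\le\theta$. First-step criteria of this kind are traditional for optimal networks \cite{Kepler}. For a given cue, Eq.~\eqref{eq:correct} asks much less than the one-step retrieval used in Ref.~\cite{LM}, since any progress counts.

The closest earlier work on learning in such networks is that of Iatropoulos, Brea and Gerstner \cite{Iatropoulos}. They extend the pseudoinverse and maximum-margin rules to kernel memories, and bound the capacity for continuous patterns from below in a zero-temperature limit. Kernel regression rules have also been studied numerically \cite{KRR}. Other works modify the feature map \cite{Hu,Zhao}, or extend the Hebbian threshold \eqref{eq:a1} to finite temperature \cite{Petrova}. We know of no earlier bound at fixed $\lambda$ that applies to all choices of values.

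We first state the optimal radius, then describe the impossibility result and the matching construction. The proofs are in the Appendices. Throughout, $\alpha$, $\lambda$ and $\theta$ are fixed as $N\to\infty$, and ``w.h.p.'' means with probability tending to one.

\section{Optimal correction radius}

Let $g(t)=(1+t)\log(1+t)-t\log t$. Define $\tau>0$ and $\kappa>0$ by
\begin{equation}
g(\tau)=\alpha,\qquad \kappa(1+\kappa)=\lambda,
\end{equation}
and set
\begin{align}
\alpha_G(\lambda)&=g(\kappa),\\
J(t)&=\int_\kappa^t\Big[\arsinh\frac{1+2u}{2\lambda}-\log\frac{1+u}{u}\Big]du .
\end{align}
The function $J$ is convex, with $J(0)=\alpha_1\le\lambda$ and minimum $J(\kappa)=0$. Two angles compete:
\begin{equation}
\theta_p=\tfrac12\arcsin e^{-2\alpha},\qquad
\theta_s=\arccos\Big(1-\frac{J(\tau)}{\lambda}\Big),
\end{equation}
the second being used only for $\alpha\le\alpha_G$. Put
\begin{equation}
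\theta_G(\alpha,\lambda)=
\begin{cases}
\theta_p & \alpha\le\alpha_1,\\
\min(\theta_p,\theta_s) & \alpha_1<\alpha<\alpha_G,\\
0&\alpha\ge\alpha_G .
\end{cases}
\label{eq:thetaG}
\end{equation}

\begin{theorem}\label{th:main}
Let $\alpha,\lambda>0$ and $0<\theta<\pi/2$. If $\theta<\theta_G$, then w.h.p.\ some $V$ corrects errors up to $\theta$. If $\theta>\theta_G$, then w.h.p.\ no $V$ does.
\end{theorem}

The angle $\theta_p$ is half the distance between the two closest patterns. No decoder of any kind can exceed it.

The angle $\theta_s$ is specific to attention, and it has the following interpretation. Expand the kernel $e^{\lambda(x\cdot\xi-N)}$ in spherical harmonics. There are about $e^{Ng(t)}$ harmonics of degree $tN$, and together they carry weight $e^{-NJ(t)}$. With $P$ adjustable values, one can cancel the crosstalk up to degree $\tau N$. What remains has size $e^{-NJ(\tau)}$. It equals the signal $e^{-\lambda N(1-\cos\theta)}$ at $\theta=\theta_s$.

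At $\lambda=1$, for example, Hebbian retrieval ends at $\alpha_1\simeq0.623$. Trained values attain the geometric limit $\theta_p$ up to $\alpha\simeq1.03$, and the radius then falls to zero at $\alpha_G\simeq1.076$. As $\lambda\to\infty$ we have $\alpha_G-\alpha_1\to1/2$. As $\lambda\to0$ we have $\alpha_G\sim\lambda\log(1/\lambda)$, whereas $\alpha_1\sim\lambda$.

\section{A limit for all learning rules}

For a cue $x$ at angle $\theta$ from $\xi^\mu$, let $n$ be the unit tangent vector at $x$ pointing toward $\xi^\mu$. The analogue of Gardner's stability is
\begin{equation}
\Delta=T_V(x)\cdot n .
\end{equation}
If $\Delta<0$, the update increases the angle to the pattern. Write $\Delta_\pm$ for the positive and negative parts. Write $\langle\cdot\rangle$ for the average, at fixed patterns, over a uniform index $\mu$ and a uniform cue at angle $\theta$ from $\xi^\mu$.

\begin{theorem}\label{th:no}
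Suppose $\theta_G<\theta<\theta_p$. W.h.p., uniformly over all $V\neq0$,
\begin{equation}
\langle\Delta_-^2\rangle=(1+o(1))\,\langle\Delta_+^2\rangle>0 .
\end{equation}
\end{theorem}

In this range every cue is closer to its own pattern than to any other. Yet in mean square, every choice of values pushes cues away as much as it pulls them in. The sign of $\Delta$ is unaffected by adding a multiple of $x$ to the update or by multiplying it by a positive function. The impossibility in Theorem~\ref{th:main} therefore persists with a residual connection, with a normalized output, and with trained biases in the softmax.

Counting parameters does not prove this. The features depend on the patterns, they have infinite degree, and only signs are constrained. Our proof first shows that, for every $V$, the tangential part of the update is close in mean square to a polynomial of degree slightly above $\tau N$. The space of such polynomials still has dimension exponentially larger than $P$. We then restrict the cues to a random subspace of dimension $(1-\gamma)N$, with $\gamma<\sin^2\theta$. Almost every pattern has cues in that subspace, but the polynomials restricted to it form a space of dimension exponentially \emph{smaller} than $P$. They cannot predict in which direction the patterns lie. Averaging over subspaces gives the theorem (Appendix~\ref{app:no}).

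\section{Retrieval above the Hebbian threshold}

The matching construction gives actual retrieval under the iteration $x_{t+1}=T_V(x_t)$ in $\R^N$, with no projection on the sphere. Let $m_N=I_{N/2}(\lambda N)/I_{N/2-1}(\lambda N)$, where $I_\nu$ is the modified Bessel function.

\begin{theorem}\label{th:yes}
Suppose $\alpha_1<\alpha<\alpha_G$ and $0<\theta<\theta_G$. There are $c,C>0$ such that w.h.p.\ there exist weights with $|w_\mu-1|\le e^{-cN}$ for which
\begin{equation}
v^\mu=w_\mu\,\xi^\mu/m_N
\end{equation}
corrects errors up to $\theta$. Moreover, for every $\mu$ and every cue $x_0$ within angle $\theta$ of $\xi^\mu$, we have $\lVert x_t-\xi^\mu\rVert\le3/\sqrt N$ for all $t\ge e^{CN}$.
\end{theorem}

The same conclusions hold for gradient descent, with step $1/m_N$, on
\begin{equation}
E_w(x)=-\frac1\lambda\log\sum_\mu w_\mu e^{\lambda x\cdot\xi^\mu}+\frac{m_N}2\lVert x\rVert^2 .
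\label{eq:energy}
\end{equation}
Thus one number per pattern does as well as $N$, and requiring an energy costs nothing.

Above $\alpha_1$ the target pattern receives an exponentially small share of the attention. However, the mean contribution of the other patterns is radial, and the factor $1/m_N$ turns it into a force that holds the state on the sphere. Only the fluctuations compete with the signal. The weights remove the low-degree part of these fluctuations by making the patterns an accurate quadrature rule (Appendix~\ref{app:yes}).

Rescaling alone cannot work beyond $\alpha_1(2\lambda)$. With $w_\mu=1$ and a random cue, $\Delta$ is a positive multiple of a signal in $[0,1]$ plus $P-1$ independent symmetric terms bounded by one. Their total variance is $e^{N[\alpha-\alpha_1(2\lambda)]+o(N)}$. When it diverges, the central limit theorem gives $\Pr(\Delta<0)\to1/2$. The doubling of $\lambda$ is familiar from the fluctuations of the random energy model and of kernel density estimators \cite{BKL,BM}. Table~\ref{tab} compares the three loads.

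\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{cccc}
$\lambda$&$\alpha_1(\lambda)$&$\alpha_1(2\lambda)$&$\alpha_G(\lambda)$\\ \hline
0.01&0.010&0.020&0.056\\
0.1&0.095&0.180&0.315\\
1&0.623&0.909&1.076\\
10&1.664&2.004&2.160
\end{tabular}
\end{ruledtabular}
\caption{The Hebbian capacity, the limit for rescaled Hebbian values, and the load at which the optimal radius vanishes. By Appendix~\ref{app:pre}, they are the R\'enyi entropies per neuron, of orders $\infty$, $2$ and $1$, of the spectrum of the attention kernel.}
\label{tab}
\end{table}

\section{Conclusions}

For random spherical keys at fixed interaction strength, Eq.~\eqref{eq:thetaG} is the exact trade-off between load and error correction, optimized over all values. Learning multiplies the number of retrievable patterns by an exponential factor. In our construction the price is finely tuned weights and exponentially small steps.

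The impossibility result has two limits. It concerns the criterion \eqref{eq:correct}, so it does not exclude trajectories that first move away from a pattern and later return. It also keeps the keys equal to the patterns. Training the keys is a natural next problem. Another is to prove a version of Theorem~\ref{th:no} that counts the misdirected cues instead of weighting them by $\Delta^2$.

\onecolumngrid
\appendix

\section{The attention kernel and the random patterns}
\label{app:pre}

From now on all vectors are divided by $\sqrt N$. Patterns and cues lie on the unit sphere $\Sp$, whose uniform probability measure is $\sigma$. We write $|\cdot|$ for the Euclidean norm and set
\[
\beta=\lambda N,\qquad k(s)=e^{\beta(s-1)},\qquad
F(x)=\sum_\nu k(x\cdot\xi^\nu)v^\nu,\qquad Z(x)=\sum_\nu k(x\cdot\xi^\nu),\qquad \Pi_x=I-xx^T .
\]
Then $T_V=F/Z$ on $\Sp$. Expectations of functions of $s$ refer to $s=x\cdot\xi$ with $\xi$ uniform, whose density is proportional to $(1-s^2)^{(N-3)/2}$.

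The positive constants $c,C$ do not depend on $N$, which is taken large. The notations $a\lesssim b$, $a\ll b$ and $a\doteq b$ mean $a\le N^Cb$, $a\le e^{-cN}b$ and $\log(a/b)=o(N)$, respectively.

\subsection{Harmonic expansion}

We use standard facts on spherical harmonics \cite{AH}. The space $\mathcal H_j$ of harmonics of degree $j$ has dimension $d_j$ and projection kernel $d_jQ_j(x\cdot\xi)$. Here $Q_j$ is the Gegenbauer polynomial, with $|Q_j|\le Q_j(1)=1$ and $\E Q_j^2=1/d_j$. The spherical gradient satisfies $\lVert\nabla f\rVert^2=j(j+N-2)\lVert f\rVert^2$ on $\mathcal H_j$. We have
\begin{equation}
k=\sum_{j\ge0}p_jQ_j,\qquad p_j=d_j\omega_j,\qquad
\omega_j=e^{-\beta}\,\Gamma(N/2)\,(2/\beta)^{N/2-1}I_{j+N/2-1}(\beta).
\label{eq:expansion}
\end{equation}
The $\omega_j$ are the eigenvalues of the kernel $k(x\cdot\xi)$ on $L^2(\sigma)$, and $\sum_jp_j=1$. We write $k_{\le\ell}$ and $k_{>\ell}$ for the two parts of the series, and $F_{\le\ell}$, $F_{>\ell}$ for the corresponding parts of $F$. Cutting a kernel near the degree where $d_\ell$ equals the sample size is a standard idea in kernel regression \cite{GMMM}.

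Amos's bounds \cite{Amos} state that $e^{-\arsinh((\nu+1)/\beta)}\le I_{\nu+1}(\beta)/I_\nu(\beta)\le e^{-\arsinh(\nu/\beta)}$ for $\nu\ge0$. Hence $\omega_j$ decreases, with
\[
\log\frac{\omega_j}{\omega_{j+1}}=\arsinh\frac{1+2j/N}{2\lambda}+O(1/N),
\]
and $p_{j+1}\le p_j/2$ for $j\ge CN$. Laplace's method gives $\omega_0=\E k\doteq e^{-N\alpha_1}$. With Stirling's formula we obtain, uniformly for bounded $t=j/N$,
\begin{equation}
d_j\doteq e^{Ng(t)},\qquad p_j\doteq e^{-NJ(t)} .
\label{eq:rates}
\end{equation}
Indeed, the rate of $p_j$ has derivative $J'$, which is increasing and vanishes at $\kappa$. The normalization $\sum p_j=1$ forces the rate to be zero there. In particular $J(0)=\alpha_1$.

The function $J+g$ is strictly increasing. The function $2J+g$ is strictly convex, and its minimizer $\kappa_2<\kappa$ solves $\kappa_2(1+\kappa_2)=\lambda m_2/2$, where $m_2=m(2\lambda)$. Parseval's identity $\E k^2=\sum p_j^2/d_j$ gives
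\begin{equation}
\alpha_1(2\lambda)=2J(\kappa_2)+g(\kappa_2)<g(\kappa)=\alpha_G .
\label{eq:parseval}
\end{equation}

\subsection{The closest pair}

Two patterns are within angle $\vartheta<\pi/2$ with probability $\doteq\sin^N\vartheta$. By rotation invariance these events are pairwise independent over the pairs of patterns. The first and second moment methods give the following known facts \cite{CFJ}. For $\theta<\theta_p$,
\begin{equation}
|\xi^\mu\cdot\xi^\nu|\le\cos2\theta\quad\text{for all }\mu\ne\nu\text{ w.h.p.},\qquad\text{and}\qquad
\Pr(|s|>\cos\theta)\le1/P .
\label{eq:sep}
\end{equation}
For $\theta>\theta_p$, w.h.p.\ some pair is at an angle between $\theta_p$ and $2\theta$. By the triangle inequality, its midpoint cannot move closer to both patterns. Thus \emph{no $V$ corrects errors up to an angle $\theta>\theta_p$}.

\subsection{Low loads}

Let $\alpha_0=\max\{\alpha_1(\lambda),g(\kappa_2)\}$.

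\begin{lemma}\label{lem:low}
If $\alpha\le\alpha_0$, then $\theta_G=\theta_p$. Moreover, for $0<\theta<\theta_p$ and $\eta=k(\cos\theta)$, we have $P\,\E\min(k,\eta)^2\le\eta^2$.
\end{lemma}

\begin{proof}
Since $\theta_p\le\pi/4$,
\begin{equation}
1-\cos\theta_p=\frac{\sin^22\theta_p}{4\cos^2\theta_p\,(1+\cos\theta_p)}\le\frac{e^{-4\alpha}}{2+\sqrt2}\le\frac8{27}e^{-4\alpha}.
\label{eq:cos}
\end{equation}
We have $\alpha_1'(\lambda)=1-m(\lambda)\ge1/(1+2\lambda)$, so $\alpha_1\ge\frac12\log(1+2\lambda)$. Also $J''\ge1/\lambda$ on $(0,\kappa]$, and
\[
\kappa-\kappa_2=\frac{\lambda(1-m_2/2)}{1+\kappa+\kappa_2}\ge\frac{\lambda(1+2\lambda)}{(1+4\lambda)^{3/2}} .
\]
The AM--GM inequality gives $27(1+2\lambda)^4\ge16(1+4\lambda)^3$. Therefore, for $\alpha\ge\alpha_1$,
\begin{equation}
J(\kappa_2)\ge\frac{(\kappa-\kappa_2)^2}{2\lambda}\ge\frac{\lambda(1+2\lambda)^2}{2(1+4\lambda)^3}\ge\frac{8\lambda}{27(1+2\lambda)^2}\ge\lambda(1-\cos\theta_p).
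\label{eq:Jk2}
\end{equation}
If $\alpha_1<\alpha\le g(\kappa_2)$, then $J(\tau)\ge J(\kappa_2)$ and so $\theta_s\ge\theta_p$. This proves the first claim.

The exponential rate of $P\,\E\min(k,\eta)^2$ is $\alpha-\min_{s\le\cos\theta}[2\lambda(1-s)-\frac12\log(1-s^2)]$. If $\cos\theta\le m_2$, the minimum is at the endpoint, and the second claim follows from $\alpha+\log\sin\theta<0$. If $\cos\theta>m_2$, it suffices to show
\[
2\lambda(1-\cos\theta)<\alpha_1(2\lambda)-\alpha .
\]
There are three cases.
\begin{itemize}
\item If $e^{-2\alpha}\ge1-m_2^2$, the right side is at least $2\lambda(1-m_2)$.
\item If $e^{-2\alpha}<1-m_2^2$ and $\alpha\le\alpha_1$, use Eq.~\eqref{eq:cos} and $(1-m_2)(1+m_2)^2\le32/27$. The left side is less than $\frac{16}{27}\lambda(1-m_2^2)^2\le\lambda(1-m_2)\le\alpha_1(2\lambda)-\alpha_1(\lambda)$.
\item If $\alpha_1<\alpha\le g(\kappa_2)$, the right side is at least $2J(\kappa_2)$ by Eq.~\eqref{eq:parseval}, and Eq.~\eqref{eq:Jk2} applies.\qedhere
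\end{itemize}
\end{proof}

\subsection{Concentration for all cues at once}

\begin{lemma}\label{lem:bern}
Let $f_z:\Sp\to\R^d$, with $d\le N$, be indexed by points $z\in\R^N$ with $|z|\le2$. Suppose $|f_z|\le b$, $P\,\E|f_z|^2\le b^2$ and $|f_z-f_{z'}|\le be^{CN}|z-z'|$. For a fixed set $A$ of indices, with probability at least $1-e^{-N^2}$,
\[
\sup_z\Big|\sum_{\nu\in A}\big(f_z(\xi^\nu)-\E f_z\big)\Big|\le N^3b .
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, one coordinate at one $z$ exceeds $N^{5/2}b/2$ in absolute value with probability at most $2e^{-cN^{5/2}}$. Take a union bound over the coordinates and over a net of mesh $e^{-CN}/P$, which has $e^{O(N^2)}$ points. Moving to the nearest net point changes the sum by at most $2b$.
\end{proof}

The attention scores at $\rho x$, for $x\in\Sp$, are proportional to $k(x\cdot\xi^\nu)^\rho$. Let $\bar Z_\rho=P\,\E k^\rho$ and $m_N(\rho)=\E[sk^\rho]/\E k^\rho$, so that $m_N(1)=m_N$. If $\alpha>\alpha_1$, then $\bar Z_\rho\gg1$ for $|\rho-1|\le1/N$. Lemma~\ref{lem:bern} with $b=C\bar Z_1^{1/2}$ then gives w.h.p., uniformly in $x$ and in such $\rho$,
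\begin{equation}
\sum_\nu k(x\cdot\xi^\nu)^\rho=\bar Z_\rho\,[1+O(e^{-cN})],\qquad
\sum_\nu(x\cdot\xi^\nu)\,k(x\cdot\xi^\nu)^\rho=\bar Z_\rho\,[m_N(\rho)+O(e^{-cN})].
\label{eq:Z}
\end{equation}

\section{Impossibility for arbitrary values}
\label{app:no}

In this Appendix $\theta_G<\theta<\theta_p$. By Lemma~\ref{lem:low}, $\alpha>\alpha_1$ and $\tau>\kappa_2$. Put
\[
\Lambda=e^{-NJ(\tau)},\qquad \ell=\lfloor(\tau+\ve)N\rfloor,\qquad \lVert V\rVert^2=\sum_\nu|v^\nu|^2,
\]
where $\ve>0$ is a sufficiently small constant. The hypothesis $\theta>\theta_G$ implies that either $\tau>\kappa$, or $\tau\le\kappa$ and $k(\cos\theta)\ll\Lambda$.

We will use Laplace's formula $Q_j(s)=\E(s+\mathrm iu\sqrt{1-s^2})^j$, where $u$ is a coordinate of a uniform unit vector of $\R^{N-1}$. It gives
\begin{equation}
|Q_j(s)|\le\big(1-\tfrac34\sin^2\theta\big)^{j/2}+\Pr(|u|>\tfrac12)\ll1\qquad\text{for }|s|\le\cos\theta,\ j\ge\tau N/2,
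\label{eq:Q}
\end{equation}
at a rate that does not depend on $\ve$.

\subsection{Random kernel matrices}

We need Rudelson's inequality in the dimension-free form of Oliveira \cite{Oliveira}. If $Y_1,\dots,Y_r$ are i.i.d.\ vectors in a separable Hilbert space with $\lVert Y_i\rVert\le b$ and $r\lVert\E\,Y_1\otimes Y_1\rVert\le b^2$, then for a universal $C$ and all $u>0$,
\begin{equation}
\Pr\Big(\Big\lVert\sum_iY_i\otimes Y_i\Big\rVert>ub^2\Big)\le Cr^2e^{-u/C}.
\label{eq:rud}
\end{equation}
The next lemma applies it to columns and then to rows, as in Ref.~\cite{RV07}.

\begin{lemma}\label{lem:matrix}
Let $(x^\mu,\xi^\mu)_{\mu\le P}$ be i.i.d.\ pairs whose two marginals are uniform on $\Sp$. Let $G$ be a kernel with $|G(x,\xi)|\le b$ whenever $|x\cdot\xi|\le\cos\theta$, and with
\[
P\sup_x\lVert G(x,\cdot)\rVert_{L^2}^2\le b^2,\qquad
P\sup_\xi\lVert G(\cdot,\xi)\rVert_{L^2}^2\le b^2,\qquad
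P\lVert G\rVert_{L^2\to L^2}\le b .
\]
Set $G^\circ=G\,\mathbf 1\{|x\cdot\xi|\le\cos\theta\}$. Then the operator norm of $\mathcal M=(G^\circ(x^\mu,\xi^\nu))_{\mu,\nu}$ satisfies $\E\lVert\mathcal M\rVert^2\lesssim b^2$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and Eq.~\eqref{eq:sep}, every row and column of $G-G^\circ$ has $L^1$ norm at most $b/P$. Schur's test gives $\lVert G^\circ\rVert_{L^2\to L^2}\le2b/P$.

Consider a block of $\mathcal M$ with rows in $A$ and columns in $B$, where $A\cap B=\emptyset$. We apply Eq.~\eqref{eq:rud} three times with $u=N^3$.

First, the functions $Y_\nu=G^\circ(\cdot,\xi^\nu)$, $\nu\in B$, satisfy $\lVert\sum Y_\nu\otimes Y_\nu\rVert\le4N^3b^2/P$. Their Gram matrix has the same norm. Conditionally on the pairs indexed by $B$, the rows of the block are i.i.d., and this Gram matrix is their second-moment matrix.

Second, conditionally on $x^\mu$, the scalar case shows that row $\mu$ has squared length at most $N^3b^2$.

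Third, replace any longer row by zero and apply the inequality to the rows, conditionally on $B$. The block has squared norm at most $4N^6b^2$, except with total probability $e^{-N^2}$.

Now bisect the index set recursively. This writes the off-diagonal part of $\mathcal M$ as a sum of $O(N)$ matrices. Each consists of blocks of the above type that share no row or column, and there are at most $2P$ blocks in all. The diagonal has norm at most $b$. Hence $\lVert\mathcal M\rVert\le CN^4b$ except with probability $2Pe^{-N^2}$. The bound $\lVert\mathcal M\rVert\le Pb$ always holds, and the lemma follows.
\end{proof}

\subsection{High degrees are negligible}

\begin{lemma}\label{lem:high}
For small $\ve$, w.h.p., every $V$ satisfies $\langle|F_{>\ell}(x)|^2\rangle\le e^{-cN}\Lambda^2\lVert V\rVert^2/P$.
\end{lemma}

\begin{proof}
We check that Lemma~\ref{lem:matrix} applies to $k_{>\ell}(x\cdot\xi)$ with some $b\ll\Lambda$. Both $2J+g$ and $J+g$ are strictly increasing on $[\tau,\infty)$, so
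\[
P\,\E k_{>\ell}^2=P\sum_{j>\ell}p_j^2/d_j\ll\Lambda^2,\qquad P\omega_{\ell+1}\ll\Lambda .
\]
If $\tau>\kappa$, then $|k_{>\ell}|\le\sum_{j>\ell}p_j\ll\Lambda$. If $\tau\le\kappa$, then for $|s|\le\cos\theta$,
\[
|k_{>\ell}(s)|\le k(\cos\theta)+\sum_{j<\tau N/2}p_j+\sum_{\tau N/2\le j\le\ell}p_j|Q_j(s)| .
\]
The first term is $\ll\Lambda$ by hypothesis, and the second because $J(\tau/2)>J(\tau)$. In the third, $p_j\le\Lambda e^{C\ve N}$ with $C$ independent of $\ve$. By Eq.~\eqref{eq:Q} this term is also $\ll\Lambda$ when $\ve$ is small.

Draw independent uniform cues $x^\mu$ at angle $\theta$ from $\xi^\mu$. On the event \eqref{eq:sep}, $|x^\mu\cdot\xi^\nu|\le\cos\theta$ for all $\mu,\nu$. The truncation then has no effect, and $\sum_\mu|F_{>\ell}(x^\mu)|^2\le\lVert\mathcal M\rVert^2\lVert V\rVert^2$. Average over the cues and apply Markov's inequality to $\E[\lVert\mathcal M\rVert^2\mid\xi^1,\dots,\xi^P]$, which does not depend on $V$.
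\end{proof}

\subsection{Low degrees cannot all be cancelled}

\begin{lemma}\label{lem:lower}
For all fixed $\ve,\delta>0$, w.h.p., every $V$ satisfies $\int|\Pi_xF_{\le\ell}(x)|^2d\sigma\ge e^{-\delta N}\Lambda^2\lVert V\rVert^2/P$.
\end{lemma}

\begin{proof}
Take $j=\lfloor(\tau+\ve')N\rfloor$ with $0<\ve'<\ve$, so that $d_j\gg P$. Expand $e^{\beta(x\cdot y-1)}$ by Eq.~\eqref{eq:expansion} and differentiate in $y_i$ at $y=\xi\in\Sp$. The degree-$j$ component of $x\mapsto x_ik(x\cdot\xi)$ is found to be $\beta^{-1}\omega_j\sqrt{d_j}\,W_{\xi,i}$, where
\[
W_{\xi,i}(x)=\sqrt{d_j}\,\mathcal D_iQ_j(x\cdot\xi),\qquad
\mathcal D_i=\chi\,\xi_i+\nabla_i,\qquad \chi=j+\beta\omega_{j+1}/\omega_j\in[1,CN].
\]
Here $\nabla$ is the spherical gradient in $\xi$. The inner products of these functions are
\[
G_{ii'}(\xi,\xi')=\int W_{\xi,i}W_{\xi',i'}\,d\sigma=\mathcal D_i\mathcal D'_{i'}Q_j(\xi\cdot\xi'),
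\]
where $\mathcal D'$ acts on $\xi'$. At $\xi=\xi'$ this $N\times N$ matrix is $\chi^2\xi\xi^T+Q_j'(1)\Pi_\xi$. It dominates the identity, since $Q_j'(1)=j(j+N-2)/(N-1)$.

The map $\mathcal D_i:\mathcal H_j\to L^2$ has norm at most $CN$. Hence each kernel $G_{ii'}$ has operator norm $\lesssim1/d_j$, and its rows and columns have squared $L^2$ norm $\lesssim1/d_j$. It is also a combination of $Q_j,Q_j',Q_j''$ with polynomially bounded coefficients. By Eq.~\eqref{eq:Q} and Markov's inequality for derivatives of polynomials on $[-\cos\theta,\cos\theta]$, we have $|G_{ii'}|\ll1$ when $|\xi\cdot\xi'|\le\cos\theta$.

Thus Lemma~\ref{lem:matrix} applies to each of the $N^2$ kernels, with $x^\mu=\xi^\mu$ and some $b\ll1$. On the event \eqref{eq:sep}, the truncation removes exactly the entries $\mu=\nu$. So w.h.p.\ the Gram matrix of the $PN$ functions $W_{\xi^\nu,i}$ dominates $I/2$.

Finally, $|\Pi_xF|^2=\sum_{i<i'}(x_iF_{i'}-x_{i'}F_i)^2$. Multiplication by $x_i$ shifts harmonic degrees by one, and $j<\ell$. Replacing $F$ by $F_{\le\ell}$ therefore leaves the degree-$j$ component of each bracket unchanged. Keeping only this component,
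\[
\int|\Pi_xF_{\le\ell}|^2d\sigma\ge\frac{\omega_j^2d_j}{\beta^2}\sum_{i<i'}\Big\lVert\sum_\nu\big(v^\nu_{i'}W_{\xi^\nu,i}-v^\nu_iW_{\xi^\nu,i'}\big)\Big\rVert^2\ge\frac{N-1}{2\beta^2}\,\frac{p_j^2}{d_j}\,\lVert V\rVert^2 .
\]
By Eq.~\eqref{eq:rates}, the claim follows for small $\ve'$.
\end{proof}

\subsection{Cues in a random subspace}

\begin{lemma}\label{lem:slice}
For small $\ve$, w.h.p., uniformly over polynomial maps $U:\R^N\to\R^N$ of degree at most $\ell+2$ that are tangent to $\Sp$,
\[
\big\langle(U(x)\cdot n)_\pm^2\big\rangle=\frac{1+o(1)}{2N}\lVert U\rVert^2,\qquad\lVert U\rVert^2=\int|U|^2d\sigma .
\]
\end{lemma}

\begin{proof}
Replacing $U$ by $-U$ exchanges the two signs, so we treat the positive part.

\emph{Sampling the cues.} Fix $0<\gamma<\sin^2\theta$. Let $\Sigma$ be a uniformly random subspace of dimension $\lceil(1-\gamma)N\rceil$, independent of the patterns. Call a pattern \emph{visible} if its projection on $\Sigma$ is longer than $\cos\theta$. This has probability $p_{\rm vis}\to1$. For each visible pattern, independently choose a cue uniformly among the unit vectors of $\Sigma$ at angle $\theta$ from it. The procedure commutes with orthogonal maps. Conditionally on visibility, we therefore have:
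\begin{itemize}
\item[(a)] for fixed $\xi$ and random $\Sigma$, the cue is uniform among all cues at angle $\theta$ from $\xi$;
\item[(b)] for fixed $\Sigma$ and random $\xi$, the cue is uniform on $\Sp\cap\Sigma$;
\item[(c)] when both are random, $(x,n)$ is a uniform orthonormal pair.
\end{itemize}

Let $D'$ be the dimension of the scalar polynomials of degree at most $\ell+2$ on $\Sp\cap\Sigma$. Its exponential rate is $(1-\gamma)g\big((\tau+\ve)/(1-\gamma)\big)$. The function $u\mapsto ug(\tau/u)$ has derivative $\log(1+\tau/u)>0$. Hence $D'\ll P$ for small $\ve$.

\emph{One subspace.} Fix $\Sigma$, and let $\lVert U\rVert_\Sigma$ be the $L^2$ norm for the uniform probability measure on $\Sp\cap\Sigma$. Put $z_\mu(U)=U(x^\mu)\cdot n^\mu$ if $\xi^\mu$ is visible, and $z_\mu(U)=0$ otherwise. These are i.i.d.\ linear functionals. On the Euclidean ball $\lVert U\rVert_\Sigma\le1$, the reproducing kernel gives $z_\mu^2\le D'$, and (b) gives $\E z_\mu^2\le1$. With suprema over this ball, define
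\[
\mathcal E=\sup_U\Big|\frac1P\sum_\mu z_\mu(U)_+^2-\E\big[z_1(U)_+^2\mid\Sigma\big]\Big|,\qquad R^2=\sup_U\sum_\mu z_\mu(U)^2 .
\]
Equation~\eqref{eq:rud} gives $\E R^2\lesssim P$.

We bound $\mathcal E$ by the chaining method of Ref.~\cite{RV08}. By symmetrization, $\E\mathcal E\le\frac2P\E\sup_U|\sum_\mu\epsilon_\mu z_\mu(U)_+^2|$, with independent random signs $\epsilon_\mu$. Given the sample, this process has subgaussian increments for the metric $2R\,d_\infty$, where $d_\infty(U,U')=\max_\mu|z_\mu(U-U')|$. The dual Sudakov inequality \cite{LT} bounds the logarithm of the $u$-covering number of a Euclidean unit ball, in any seminorm, by $C(\text{Gaussian mean of the seminorm}/u)^2$. For $d_\infty$ this is at most $CD'\log P/u^2$.

Apply Dudley's bound between the scales $u=1/P$ and $u=\sqrt{D'}$. The remainder at the smallest scale is at most $2R/\sqrt P$. The expected supremum over the signs is thus $\lesssim R\sqrt{D'}$, and $\E\mathcal E\lesssim\sqrt{D'/P}$.

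The summands $z_\mu(U)_+^2$ are bounded by $D'$ and have variance at most $D'$. Talagrand's inequality \cite{Bousquet} gives $\mathcal E\le2\E\mathcal E+C\sqrt{uD'/P}+CuD'/P$ with probability at least $1-e^{-u}$. Hence
\[
\Pr(\mathcal E>N^{-2})\le e^{-N^2}.
\]

\emph{Averaging over subspaces.} By Markov's inequality, w.h.p.\ the patterns are such that $\mathcal E>N^{-2}$ has conditional probability at most $e^{-N^2/2}$. Fix such patterns, and then any $U$. Average the inequality
\[
\Big|\frac1P\sum_\mu z_\mu(U)_+^2-\E\big[z_1(U)_+^2\mid\Sigma\big]\Big|\le\mathcal E\,\lVert U\rVert_\Sigma^2
\]
over $\Sigma$ and the cues. Here the inner expectation is over a fresh pattern and its cue, with $U$ held fixed. By (a), the first term becomes $p_{\rm vis}\langle(U\cdot n)_+^2\rangle$. By (c) and tangency, the second becomes $p_{\rm vis}\lVert U\rVert^2/(2N-2)$.

The mean of $\lVert U\rVert_\Sigma^2$ is $\lVert U\rVert^2$. We always have $\mathcal E\le D'$ and $\lVert U\rVert_\Sigma^2\le\sup_\Sp|U|^2\le e^{CN}\lVert U\rVert^2$. The right side therefore averages to at most $2N^{-2}\lVert U\rVert^2$.
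\end{proof}

\subsection{Proof of Theorem~\ref{th:no} and of the impossibility in Theorem~\ref{th:main}}

Choose $\ve$ small enough for Lemmas~\ref{lem:high} and \ref{lem:slice}. Then take $\delta$ in Lemma~\ref{lem:lower} smaller than the constant $c$ of Lemma~\ref{lem:high}. For $V\ne0$, the map $U(x)=\Pi_xF_{\le\ell}(x)$ is a tangent polynomial map of degree at most $\ell+2$. It satisfies $\lVert U\rVert>0$ and
\[
\big\langle(F\cdot n-U\cdot n)^2\big\rangle\le\langle|F_{>\ell}|^2\rangle\ll\lVert U\rVert^2,
\]
uniformly in $V$. Lemma~\ref{lem:slice} and the triangle inequality give $\langle(F\cdot n)_\pm^2\rangle=(1+o(1))\lVert U\rVert^2/2N$. By Eq.~\eqref{eq:Z}, $Z$ is constant on $\Sp$ up to a factor $1+o(1)$. This proves Theorem~\ref{th:no}.

In particular, every $V\neq0$ has a cue with $\Delta<0$. Since $\xi^\mu=x\cos\theta+n\sin\theta$, this cue satisfies $T_V(x)\cdot\xi^\mu<|T_V(x)|\cos\theta$, which violates Eq.~\eqref{eq:correct}. The choice $V=0$ fails trivially. Correction up to an angle implies correction up to all smaller angles, so this covers $\theta_G<\theta\le\theta_p$. The case $\theta>\theta_p$ was settled in Appendix~\ref{app:pre}. \qed

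\section{Construction of optimal values}
\label{app:yes}

\subsection{Cancelling the crosstalk}

Positive quadrature rules on scattered points of a sphere are classical \cite{MNW}. We also need to control the harmonics that the rule does not integrate. For this we build the weights from independent batches, adapting the golfing scheme of Gross \cite{Gross}.

\begin{lemma}\label{lem:cross}
Let $0<\theta<\theta_G$. W.h.p.\ there are weights with $\max_\nu|w_\nu-1|\ll1$ such that
\[
\Big|\sum_{\nu\ne\mu}w_\nu\,k(x\cdot\xi^\nu)^\rho\,\Pi_x\xi^\nu\Big|\ll k(\cos\theta)
\]
uniformly over $\mu$, over $x\in\Sp$ within angle $\theta$ of $\xi^\mu$, and over $|\rho-1|\le1/N$. If $\alpha\le\alpha_0$, one can take $w_\nu=1$.
\end{lemma}

\begin{proof}
Changing $\rho$ replaces $\lambda$ by $\rho\lambda$. This changes $k$ by a bounded factor and preserves Eq.~\eqref{eq:rates}. We suppress $\rho$ in the notation and always apply Lemma~\ref{lem:bern} with the index $z=\rho x$.

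Fix $\theta<\theta'<\theta_G$ and put $\eta=k(\cos\theta')\ll k(\cos\theta)$. It suffices to prove a bound $\lesssim\eta$. By Eq.~\eqref{eq:sep} for $\theta'$, every $\nu\ne\mu$ has $x\cdot\xi^\nu\le\cos\theta'$.

Suppose first that $\alpha\le\alpha_0$, and take $w_\nu=1$. Replacing $k$ by $\min(k,\eta)$ does not change the sum. Including the term $\nu=\mu$ then changes it by $O(\eta)$. The summands have mean zero by symmetry, so Lemmas~\ref{lem:low} and \ref{lem:bern} give the claim.

\emph{Splitting the force.} Now let $\alpha>\alpha_0$, so that $\kappa_2<\tau<\kappa$ and $J(\tau)>\lambda(1-\cos\theta')$. Choose $t\in(\kappa_2,\tau)$ so close to $\tau$ that $2J(t)+g(t)-\alpha>2\lambda(1-\cos\theta')$. In this proof $\ell=\lfloor tN\rfloor$. Let $K=\sum_{j\le\ell}d_jQ_j$ and $D=K(1)\ll P$. Write
\[
k(x\cdot\xi)\,\Pi_x\xi=L_x(\xi)+H_x(\xi),\qquad
L_x=\beta^{-1}\nabla_xk_{\le\ell}(x\cdot\xi),\qquad H_x=\beta^{-1}\nabla_xk_{>\ell}(x\cdot\xi).
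\]
As a function of $\xi$, $L_x$ is the projection of the left side on polynomials of degree at most $\ell$, and it has mean zero. The function $H_x$ is orthogonal to these polynomials. Since $|K|\le D$, both are $e^{CN}$-Lipschitz in $\rho x$. Bernstein's inequality for trigonometric polynomials, Parseval's identity and Eq.~\eqref{eq:rates} give
\[
|L_x|\le\frac\ell\beta\sum_{j\le\ell}p_j\le\eta,\qquad
P\,\E|H_x|^2=\frac P{\beta^2}\sum_{j>\ell}j(j+N-2)\frac{p_j^2}{d_j}\le\eta^2 .
\]
Let $\hat H_x(\xi)$ be the projection of $H_x(\xi)$ on the ball of radius $C\eta$ about the origin, with $C$ so large that $\hat H_x=H_x$ when $x\cdot\xi\le\cos\theta'$. For a polynomial $q$ of degree at most $\ell$, orthogonality, Cauchy--Schwarz and Eq.~\eqref{eq:sep} yield
\[
P\,|\E\,q\hat H_x|\le\lVert q\rVert_\infty\,P\,\E\big[|H_x|\,\mathbf 1\{x\cdot\xi>\cos\theta'\}\big]\le\eta\lVert q\rVert_\infty .
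\]

\emph{One batch.} Split the indices into $M$ batches $A_a$ of nearly equal size, labelled modulo $M$. The constant $M$ is chosen below. Define
\[
(S_aq)(y)=\frac1{|A_a|}\sum_{\nu\in A_a}q(\xi^\nu)K(y\cdot\xi^\nu).
\]
Suppose $q$ has degree at most $\ell$ and is independent of batch $a$. Conditionally on $q$, the mean of $S_aq$ is $q$. Since $|K|\le D$ and $\E K^2=D$, Lemma~\ref{lem:bern} gives w.h.p.
\begin{equation}
\lVert q-S_aq\rVert_\infty\lesssim\sqrt{D/P}\,\lVert q\rVert_\infty,\qquad
\sup_x\Big|\sum_{\nu\in A_a}q(\xi^\nu)\hat H_x(\xi^\nu)\Big|\lesssim\eta\lVert q\rVert_\infty .
\label{eq:batch}
\end{equation}

\emph{The weights.} Start from the constants $q_{a,0}=|A_a|/P$ and set
\[
q_{a,i+1}=q_{a,i}-S_{a+i}\,q_{a,i}\quad(0\le i<M),\qquad
w_\nu=\frac P{|A_a|}\sum_{i=0}^{M-1}q_{a-i,i}(\xi^\nu)\quad(\nu\in A_a).
\]
These weights do not depend on $x$ or $\rho$. For $i<M$, the polynomial $q_{a,i}$ depends only on batches $a,\dots,a+i-1$, so it is independent of batch $a+i$. Thus Eq.~\eqref{eq:batch} holds at all $M^2$ steps. It follows that
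\[
\lVert q_{a,i}\rVert_\infty\lesssim(D/P)^{i/2},\qquad |w_\nu-1|\ll1,\qquad \sup_x\Big|\sum_\nu w_\nu\hat H_x(\xi^\nu)\Big|\lesssim\eta .
\]
The definitions telescope:
\[
\frac1P\sum_\nu w_\nu K(y\cdot\xi^\nu)=\sum_a\sum_{i<M}(S_{a+i}\,q_{a,i})(y)=1-\sum_aq_{a,M}(y).
\]
Choose $M$ with $M(\alpha-g(t))>2\alpha$, so that $\lVert\sum_aq_{a,M}\rVert_\infty\le1/P$. Integrating the last identity against $L_x(y)$, which has mean zero, gives $|\sum_\nu w_\nu L_x(\xi^\nu)|\le\eta$.

Removing the term $\nu=\mu$ from the sums of $L_x$ and $\hat H_x$ costs $O(\eta)$. For every other $\nu$ we have $L_x(\xi^\nu)+\hat H_x(\xi^\nu)=k(x\cdot\xi^\nu)\Pi_x\xi^\nu$. This proves the lemma.
\end{proof}

\subsection{One update: existence in Theorem~\ref{th:main}}

Take $v^\nu=w_\nu\xi^\nu/m_N$. Let $x\in\Sp$ be at angle $\phi\le\theta$ from $\xi^\mu$, and decompose
\[
\sum_\nu w_\nu k(x\cdot\xi^\nu)^\rho\,\xi^\nu=rx+y,\qquad y\perp x .
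\]
Lemma~\ref{lem:cross} gives
\begin{equation}
y=k(\cos\phi)^\rho\,\big[n\sin\phi+O(e^{-cN})\big].
\label{eq:y}
\end{equation}
If $\alpha>\alpha_1$, Eq.~\eqref{eq:Z} gives $r=\bar Z_\rho[m_N(\rho)+O(e^{-cN})]\gg1$.

If $\alpha\le\alpha_1$, we have $w_\nu=1$ and need only $\rho=1$. The terms $\nu\ne\mu$ of $r$ are values of the function $s\min(k(s),\eta)$, which has nonnegative mean. Lemmas~\ref{lem:low} and \ref{lem:bern} give $r\ge k(\cos\phi)[\cos\phi-e^{-cN}]$.

In both cases, when $\phi\ge1/N$, the update turns $x$ by the angle $\psi=\arctan(|y|/r)$, with $0<\psi\le\phi+e^{-cN}$. It does so in a direction within $e^{-cN}$ of $n$. The new angle to $\xi^\mu$ therefore satisfies
\begin{equation}
\phi'\le|\phi-\psi|+e^{-cN}\psi\le\phi-\psi/2 .
\label{eq:step}
\end{equation}
This is Eq.~\eqref{eq:correct}, and Theorem~\ref{th:main} is proved. \qed

\subsection{Iteration: proof of Theorem~\ref{th:yes}}

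Let $\alpha>\alpha_1$. For $\phi\le\theta$ and $|\rho-1|\le1/N$, Eqs.~\eqref{eq:Z} and \eqref{eq:y} give
\[
|T_V(\rho x)|=\frac{m_N(\rho)}{m_N(1)}+O(e^{-cN}),\qquad\psi\ll1 .
\]
The derivative $m_N'(\rho)$ is $\beta$ times the variance of $s$ under the density proportional to $e^{\beta\rho s}(1-s^2)^{(N-3)/2}$. By Laplace's method, uniformly in these $\rho$,
\[
\frac{m_N'(\rho)}{m_N(1)}\longrightarrow\frac{1-m(\lambda)^2}{1+m(\lambda)^2}\in(0,1).
\]
Hence the update preserves the condition $|\rho-1|\le1/N$.

While $\phi\ge1/N$, Eq.~\eqref{eq:y} gives $\psi\ge e^{-CN}$. By Eq.~\eqref{eq:step}, the angle falls below $1/N$ within $e^{O(N)}$ steps. After that it never exceeds $2/N$, because each step is exponentially small and the angle decreases whenever it is at least $1/N$. The distance to the pattern is then at most $3/N$, which is $3/\sqrt N$ in the original units.

For gradient descent on the energy \eqref{eq:energy}, only the denominator changes, from $\sum_\nu k^\rho$ to $\sum_\nu w_\nu k^\rho$. This is a factor $1+O(e^{-cN})$, so the same proof applies. \qed

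\end{document}
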